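# The Standard LP for $\ell_p$-Ultrametric Fitting Has Integrality Gap at Least $3-O(1/p)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the standard LP relaxation of $\ell_p$-ultrametric fitting, which Charikar and Gao recently rounded within a factor $O(p)$. We show that its integrality gap is at least $3-O(1/p)$, or $\Omega(3^p)$ for the $p$-th power of the error. The lower bound inherited from Correlation Clustering is $2^{1/p}$, and at $p=\infty$ there is no gap. Our bound holds even if each layer of the LP solution must be a distribution over clusterings.

The construction gives two tight results. For every fixed $1<r\le3$, the gap on instances with at most $\exp(r^p)$ species tends to exactly $r$ as $p\to\infty$. For the $\ell_1$ objective with pair weights in $[1,W]$, the gap is $\Theta(W)$, whereas it is $O(\log (2W))$ for Correlation Clustering.

**AI disclosure:** This paper was written by an AI model. The proofs have not been machine-checked.

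## 1 Introduction

An ultrametric is a metric $U$ in which every triple satisfies $U(i,j)\le\max\{U(i,k),U(k,j)\}$. Its balls form a hierarchical clustering, and fitting such a hierarchy to measured distances between species is a classical task in taxonomy [CE67]. In $\ell_p$-Ultrametric Fitting, the input is $X:\binom{[n]}2\to\mathbb R_{>0}$, and we seek an ultrametric $U$ minimizing $\|U-X\|_p$.

For finite $p$, much of the progress on this problem has come from one linear program. Ailon and Charikar [AC11] introduced it and obtained an $O((\log n\log\log n)^{1/p})$-approximation. It was later rounded within a constant for $p=1$ [CDK+24; AKLL25]. Most recently, Charikar and Gao [CG26] rounded it by average linkage within $O(p)$ for every $p$, and within $12.091$ for $p=1$.

How far can a better rounding lower the factor $O(p)$? One might hope for a factor tending to $1$, since the $\ell_\infty$ problem is solvable exactly [FKW95] and the Ailon–Charikar bound improves as $p$ grows. The only earlier lower bound on the integrality gap that we know is $2^{1/p}$, from the star instance of Correlation Clustering [CGW05].

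Our main result rules out this hope. Call an LP solution *layerwise exact* if each of its layers is a convex combination of clusterings. Such a solution satisfies every valid linear inequality that involves only one layer.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $p\ge1$, the standard LP for $\ell_p$-Ultrametric Fitting has integrality gap at least $3c^{1/p}=3-O(1/p)$. This holds even if the LP is restricted to layerwise exact solutions.*

The instances have size at least doubly exponential in $p$. This is necessary, and we determine the exact trade-off up to the value $3$.

**Theorem 2.** *Fix $1<r\le3$. As $p\to\infty$, the integrality gap over instances with at most $\exp(r^p)$ species tends to $r$.*

Thus the factor $(\log n)^{1/p}$ in the Ailon–Charikar bound is asymptotically optimal for this LP until it reaches $3$.

The construction also settles the order of the gap for weighted $\ell_1$ fitting, where the error on each pair is multiplied by a given weight.

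**Theorem 3.** *For $\ell_1$-Ultrametric Fitting with pair weights in $[1,W]$, the standard LP has integrality gap $\Theta(W)$. The lower bound holds for layerwise exact solutions.*

So ignoring the weights and running the algorithm of [CG26] gives the best possible guarantee against this LP, up to a constant factor.

### 1.1 Technical overview

**Where the factor 3 comes from.** Think of a group of species as a rod whose two ends are at a positive LP distance. Suppose the LP joins several rods end to end at height $\Lambda-2T$, and keeps them stretched until roughly height $\Lambda$.

Some newly joined pairs have fractional LP distance throughout this interval. We give them input distance $\Lambda-T$, so each costs the LP at most $T^p$. Pairs meeting at a joint have LP distance zero. We give them input distance $\Lambda-3T$, so each also costs $T^p$. An ultrametric that breaks a joint near height $\Lambda$ pays about $(3T)^p$ per pair. The task is to prevent it from cutting the rods instead.

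**Folding.** We start with very short rods that are expensive to cut. The LP pays little for them because they are short. We join copies into a longer rod, fold the result back onto the original rod, and repeat with copies of the folded object. Nesting this operation produces rods of length $1$, which we place along the edges of an expander. Any good clustering must cut a constant fraction of them.

The LP pays for the length of an initial rod only once. In a hierarchy, a cut at one layer persists in all lower layers, so the cuts forced by different repetitions accumulate.

**The analysis.** A martingale argument shows that this accumulation cannot be avoided. If many long rods are cut and few joints are broken, then almost the same fraction of the next shorter rods is cut. The losses over all lengths multiply to a constant.

### 1.2 Further related work

**Weighted Correlation Clustering.** With two distinct input distances, weighted $\ell_1$ fitting is weighted Correlation Clustering. Jafarov, Kalhan, Makarychev and Makarychev [JKMM20] round its LP within $3+2\ln W$ and prove a gap of $\Omega(\log W)$. Theirs is the closest earlier construction. Like the multicut gap of [GVY96], it uses an expander to force many cuts, and we use an expander for the same purpose. Theorem 3 shows that a hierarchy makes the dependence on $W$ exponentially worse.

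**Barriers for average linkage.** For $p=1$, Section 5 of [CG26] shows that their rounding can lose a factor $6.08$ against a feasible LP solution under a bad merge order. That bound concerns one algorithm. Our lower bounds apply to every output ultrametric.

### 1.3 Discussion

These results are integrality gaps and do not imply hardness of approximation. They show that a relaxation achieving a constant below $3$ for all large $p$ needs new constraints between layers.

Our constant $c$ is small, so Theorem 1 gives no new numerical bound for $p=1$ or $p=2$. We also do not prove a matching upper bound of $3+o(1)$ when the number of species is unrestricted.

## 2 Preliminaries

We allow pair weights $\omega(i,j)\in[1,W]$, with $W=1$ giving the unweighted problem. Let $\mathrm{OPT}$ be the minimum of $\sum_{i<j}\omega(i,j)|U(i,j)-X(i,j)|^p$ over all ultrametrics. We place no restriction on the values of $U$.

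**LP formulation.** Let $D_1<\dots<D_L$ be the values of $X$. A feasible solution is a sequence of $[0,1]$-valued pseudometrics $x_1\ge\dots\ge x_L=0$. Put $x_0=1$, and let $Y(i,j)$ equal $D_\ell$ with probability $x_{\ell-1}(i,j)-x_\ell(i,j)$. The objective is
$$\mathrm{cost}(x)=\sum_{i<j}\omega(i,j)\,\mathbb E|Y(i,j)-X(i,j)|^p .$$
Write $\mathrm{LP}$ for its minimum. The *integrality gap* is the supremum of $(\mathrm{OPT}/\mathrm{LP})^{1/p}$ over instances with $\mathrm{OPT}>0$.

At $p=\infty$, rounding loses nothing. Having LP distance zero is transitive, so the largest values in the supports of the $Y(i,j)$ form an ultrametric.

**An upper bound.** Appendix A proves the following known bound, to make explicit that its constant does not depend on $p$.

**Lemma 4** ([AC11])**.** *For $n\ge4$, we have $\mathrm{OPT}\le O(\log n\log\log n)\cdot\mathrm{LP}$, with an absolute constant.*

**Expanders.** Marcus, Spielman and Srivastava [MSS15] obtain cubic bipartite graphs with second eigenvalue at most $2\sqrt2$ by repeatedly taking 2-lifts of $K_{3,3}$. Since $(3-2\sqrt2)/2>1/12$, the spectral bound on edge expansion gives the following.

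**Lemma 5.** *For every $M=6\cdot2^i$, there is a simple cubic bipartite graph on $M$ vertices in which at least $|S|/12$ edges leave each vertex set $S$ with $|S|\le M/2$.*

## 3 Construction

Fix $p,W\ge1$, an even integer $b\ge2$ and an integer $d\ge1$. Put
$$\kappa=1+2W^{1/p}.$$
Let $H$ be the graph of Lemma 5 with the smallest $M\ge\max\{12,(2p\kappa)^p\}$. Call its two sides left and right. For $1\le h\le d$, set
$$\varepsilon_h=\frac1{12(d-h+1)^2},\qquad q_h=\frac{\varepsilon_h}b,\qquad m_h=\frac b{\varepsilon_h^4}.$$
Note that $\sum_h\varepsilon_h<\pi^2/72$.

### 3.1 Stages and species

Take a rooted tree in which each node of depth $h-1$ has $m_h$ children, for $1\le h\le d$, and each node of depth $d$ has one child. Number the nodes $1,\dots,N$ in preorder and call them *stages*. Stages of depth $1,\dots,d$ are *inner*, and those of depth $d+1$ are *leaves*. Let $\pi(k)$ be the parent of $k$, and let $N_h$ be the number of stages of depth $h$.

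The species are the words $z\in V=[Q]^N$, where $Q$ is a large multiple of $18bM(d!)^2$, fixed in Subsection 3.3. A *$k$-block* is a set of $Q^k$ species obtained by fixing all coordinates after $k$.

The coordinate $z_k$ determines a *digit* $a_k(z)$. The divisibility of $Q$ lets us give this digit the following distribution when $z_k$ is uniform.

- At the root, it is uniform in $\{0,1\}$.
- At an inner stage of depth $h$, it takes each value $1,\dots,b-1$ with probability $q_h$, and is $0$ otherwise.
- At a leaf, it is a uniform edge of $H$.

Each species also has a *position* $P_k(z)$. Set $P_1=a_1$, and set $P_k=P_{\pi(k)}$ at a leaf. At an inner stage of depth $h$, set
$$P_k=\begin{cases}a_kb^{h-1}+P_{\pi(k)}&\text{if $a_k$ is even},\\ (a_k+1)b^{h-1}-P_{\pi(k)}&\text{if $a_k$ is odd}.\end{cases}$$
Thus $P_k\in\{0,\dots,b^h\}$. As in a reflected Gray code, we lay $b$ copies of the parent interval end to end with alternating orientations.

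The parent position is the distance from $P_k$ to the nearest multiple of $2b^{h-1}$. Hence, for every $k\ge2$,
$$|P_{\pi(k)}(z)-P_{\pi(k)}(z')|\le|P_k(z)-P_k(z')|.\tag{1}$$

### 3.2 The LP distances

For each stage $k$, define a random clustering of $V$. Different $k$-blocks are always separated. To split a $k$-block, draw $\theta$ uniformly from $\{1,\dots,b^d\}$.

- If $k$ is not a leaf, split the block according to whether $P_k(z)<\theta$.
- If $k$ is a leaf, send $z$ to the left endpoint of the edge $a_k(z)$ when $P_k(z)<\theta$, and to its right endpoint otherwise. Species sent to the same vertex form a cluster.

Let $y_k(z,z')$ be the probability that $z$ and $z'$ are separated, and put $y_{N+1}=0$. Define $\rho_k=b^{h-d}$ at a stage of depth $h\le d$, and $\rho_k=1$ at a leaf.

**Lemma 6.** *The following hold.*

1. *$y_1\ge y_2\ge\dots\ge y_{N+1}$.*
2. *If $y_k(z,z')<1$, then $z,z'$ share a $k$-block and $y_k(z,z')\le\rho_k$.*
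3. *At a leaf $k$, at most a $4/M$ fraction of the ordered pairs in each $k$-block have $y_k<1$.*

*Proof.* For the first item, we may assume that $k<N$ and that $z,z'$ share a $k$-block. Then $y_k(z,z')\ge|P_k(z)-P_k(z')|/b^d$. At a leaf, this holds because a threshold between the two positions sends the species to opposite sides of $H$.

The two species also share a $(k+1)$-block and the digit $a_{k+1}$, so
$$y_{k+1}(z,z')=|P_{\pi(k+1)}(z)-P_{\pi(k+1)}(z')|/b^d .$$
In preorder, $\pi(k+1)$ is $k$ or an ancestor of $k$. The item now follows from (1).

The second item follows from the range of $P_k$. For the third, $y_k<1$ requires the two digits to be equal or adjacent edges of $H$. This has probability $5/(3M/2)\le4/M$. □

### 3.3 The input

Give each stage $k$ of depth $h$ the weight $w_k=\sigma_h/N_h$, where
$$\sigma_0=1,\qquad\sigma_h=\frac{144b^4}{\varepsilon_h^5}\quad(1\le h\le d),\qquad\sigma_{d+1}=b^2M .$$
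Define scales $T_k>0$ and charges $c_k$ by
$$T_1^p=\frac{\kappa^p}{2^pWQ},\qquad T_k^p=\frac{w_k}{\rho_k^{1/6}Q^k}\quad(2\le k\le N),\qquad c_k=\frac{\kappa^pw_k}{2Q^k}\quad(1\le k\le N).$$
The ratios $T_{k+1}^p/T_k^p$ and $c_{k+1}/c_k$ are proportional to $1/Q$. Let $Q$ be the smallest positive multiple of $18bM(d!)^2$ for which
$$T_{k+1}\le\frac{T_k}{4p\kappa}\qquad\text{and}\qquad c_{k+1}\le\frac{c_k}{2M}\qquad\text{for all }k<N.\tag{2}$$
Put
$$T_{N+1}=\frac{T_N}{4p\kappa},\qquad\Lambda=3T_1,\qquad\tau_k=\Lambda-2T_k,\qquad\alpha=W^{-1/p},\qquad\beta_k=\rho_k^{1/(2p)}.$$

A pair of distinct species is *born* at the first $k$ with $y_k<1$. Its input distance and weight are as follows.

| Pair | $X$ | $\omega$ |
|---|---|---|
| born at $1$ | $\tau_1$ | $W$ |
| *tight*: born at $k\in[2,N]$ with $y_k=0$ | $\tau_k-\alpha\beta_kT_k$ | $W$ |
| *loose*: born at $k\in[2,N]$ with $y_k>0$ | $\tau_k+\beta_kT_k$ | $1$ |
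| born at $N+1$ | $\tau_{N+1}$ | $1$ |

All distances lie in $[\tau_1,\tau_{N+1}]$, and $\tau_1>0$. A pair born at $k$ satisfies
$$\Lambda-3T_k\le X\le\Lambda-T_k.\tag{3}$$

The LP has layers only at input values, so we make each $\tau_k$ an input value. For each $k\le N$, add two *auxiliary* species at distance $\tau_k$ from each other. All other pairs containing an auxiliary species have distance $\tau_{N+1}$. The added pairs have weight $1$.

## 4 Analysis

We first bound the LP cost. Subsections 4.2–4.4 show that every hierarchy disagrees substantially with the $y_k$, and Subsection 4.5 converts these disagreements into fitting error.

### 4.1 The cost of the LP

**Lemma 7.** *There is a layerwise exact solution $x$ with $\mathrm{cost}(x)\le|V|\big(\kappa^pb^{-d}+O(b^4)\big)$, with an absolute constant.*

*Proof.* On $V$, set $x_\ell=y_k$ for the largest $k$ with $\tau_k\le D_\ell$. On the added pairs, set $x_\ell=\mathbb 1(X>D_\ell)$. This solution is feasible by Lemma 6 and layerwise exact by construction. Added pairs and pairs born at $N+1$ cost nothing.

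For a pair born at $k\le N$, the variable $Y$ equals $\tau_k$ except with probability $y_k\le\rho_k$. In the remaining case it lies in $[\tau_{k+1},\Lambda)$.

A pair born at $1$ therefore costs at most $Wb^{-d}(2T_1)^p=\kappa^pb^{-d}/Q$. There are at most $|V|Q$ such pairs.

A tight pair born at $k$ costs $W(\alpha\beta_kT_k)^p=\sqrt{\rho_k}\,T_k^p$. Since $2-\beta_k\le1/\beta_k$, a loose pair costs at most
$$(\beta_kT_k)^p+\rho_k(2-\beta_k)^pT_k^p\le2\sqrt{\rho_k}\,T_k^p=2w_k\rho_k^{1/3}Q^{-k}.$$
By Lemma 6, at most $|V|Q^k$ pairs are born at an inner stage $k$, and at most $4|V|Q^k/M$ at a leaf. Their total cost, divided by $|V|$, is at most
$$2\sum_{h=1}^d\sigma_hb^{(h-d)/3}+8b^2\le O(b^4)\sum_{i\ge0}(i+1)^{10}2^{-i/3}=O(b^4).\qquad\square$$

### 4.2 Ends and joints

Fix clusterings $\mathcal C_1,\dots,\mathcal C_N$ of $V$, each refining the next. For independent uniform species $z,z'$ in a $k$-block $B$, define
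$$\begin{aligned}
s_1(B)&=\Pr[\mathcal C_1\text{ separates }z,z'],\\
s_k(B)&=\Pr[y_k(z,z')=0\text{ and }\mathcal C_k\text{ separates }z,z']&&(k\ge2),\\
f_k(B)&=\Pr[y_k(z,z')=1\text{ and }\mathcal C_k\text{ does not separate }z,z']&&(k\text{ a leaf}).
\end{aligned}$$

A stage $k$ of depth $h\le d$ has two *ends*, $A_k=\{P_k=0\}$ and $Z_k=\{P_k=b^h\}$. Both depend only on the first $k$ coordinates. At the root, each has density $1/2$. At an inner stage, since $b$ is even,
$$A_k=A_{\pi(k)}\cap\{a_k=0\},\qquad Z_k=A_{\pi(k)}\cap\{a_k=b-1\}.$$
So $A_k$ has density at least $\frac12(1-\sum_h\varepsilon_h)\ge\frac13$, and $Z_k$ has density at least $q_h/3$.

Let $u_k(B)$ be the probability that $\mathcal C_k$ separates independent uniform species of $A_k\cap B$ and $Z_k\cap B$. This measures how much the rod $B$ is cut. We write $s_k,f_k,u_k$ for averages over all $k$-blocks, and $\bar s_h,\bar f_h,\bar u_h$ for their averages over stages of depth $h$.

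Now fix $k\ge2$ and a $k$-block $B$. We view the digits as edges of a graph $G_k$. At a leaf, $G_k=H$. At an inner stage, $G_k$ is the path on $0,\dots,b$, and digit $a$ is the edge $\{a,a+1\}$.

Each edge $a$ has two *end sets*,
$$B\cap\{a_k=a\}\cap A_{\pi(k)}\qquad\text{and}\qquad B\cap\{a_k=a\}\cap Z_{\pi(k)},$$
which we place at its two endpoints. At an inner stage of depth $h$, an end set goes to the vertex $P_k/b^{h-1}$. At a leaf, the first set goes to the left endpoint and the second to the right.

Since $q_{h-1}\ge q_h/4$ for $h\ge2$, and $q_d=1/(12b)$, every end set has density at least $\gamma$ in $B$, where
$$\gamma=\frac{q_h^2}{12}\ \text{ at an inner stage of depth }h,\qquad\gamma=\frac1{54bM}\ \text{ at a leaf}.$$

The *joint* $J_g$ is the union of the end sets placed at the vertex $g$. Joints are disjoint, and $y_k=0$ within each joint. At a leaf, $y_k=1$ between different joints.

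Let $K_g$ be a cluster of $\mathcal C_k$ with the largest intersection with $J_g$, and let $e_g=|J_g\setminus K_g|/|B|$. Every species of $J_g$ is separated from at least $e_g|B|$ species of $J_g$. Therefore
$$\gamma\sum_ge_g\le s_k(B).\tag{4}$$

Finally, $B$ is a union of $\pi(k)$-blocks, each with a fixed digit $a_k$. Let $v(B,a)$ be the average of $u_{\pi(k)}$ over those with digit $a$, and let $v(B)$ be the average over all of them.

**Claim 8.** *Let $0<\varepsilon<1/2$, and call a vertex $g$ broken if $e_g\ge\varepsilon\gamma$. At most $s_k(B)/(\varepsilon\gamma^2)$ vertices are broken. If an edge $a=\{g,g'\}$ has no broken endpoint and $v(B,a)\le1-2\varepsilon$, then $K_g=K_{g'}$.*

*Proof.* The count follows from (4). For the second statement, choose a uniform $\pi(k)$-block in $B$ with digit $a$, and then a uniform species from each of its two ends. With probability at least $2\varepsilon$, these species are together in $\mathcal C_{\pi(k)}$, and hence in $\mathcal C_k$.

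Each of the two species is uniform in its end set. It therefore lies outside the corresponding cluster, $K_g$ or $K_{g'}$, with probability less than $\varepsilon$. So some cluster of $\mathcal C_k$ meets both $K_g$ and $K_{g'}$, and they are equal. □

### 4.3 Cuts accumulate

**Lemma 9.** *For $1\le h\le d$, we have $\bar u_h\le(1+5\varepsilon_h)\bar u_{h-1}+\sigma_h\bar s_h$.*

*Proof.* Put $\varepsilon=\varepsilon_h$, so that $\sigma_h=1/(\varepsilon\gamma^2)$. For a stage $k$ of depth $h$, call a $k$-block $B$ *weak* if $v(B,a)>1-2\varepsilon$ for some $a$. We first show that
$$u_k(B)\le\sigma_hs_k(B)+\mathbb 1(B\text{ is weak}).\tag{5}$$
If $B$ is weak or some vertex is broken, the right side is at least $1$. Otherwise, Claim 8 gives $K_0=\dots=K_b$. Since $J_0=A_k\cap B$ and $J_b=Z_k\cap B$, Equation (4) then gives $u_k(B)\le(e_0+e_b)/\gamma\le s_k(B)/\gamma^2$. This proves (5).

It remains to count weak blocks. Fix a stage $k'$ of depth $h-1$. For uniform $z\in V$, let $F(z)\in[0,1]$ be the value of $u_{k'}$ on the $k'$-block of $z$. For each child $k$ of $k'$, with $B$ the $k$-block of $z$, define
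$$\Delta_k=v(B,a_k)-v(B)=\mathbb E[F\mid z_{>k},a_k]-\mathbb E[F\mid z_{>k}].$$
Reveal the coordinates from last to first, each digit just before its coordinate. The $\Delta_k$ are distinct increments of the resulting Doob martingale, so
$$\sum_{k:\,\pi(k)=k'}\mathbb E\Delta_k^2\le\mathbb EF^2\le u_{k'}.$$

Every digit has probability at least $q_h$. Thus a weak block has either $v(B)>1-3\varepsilon$ or $\mathbb E[\Delta_k^2\mid B]\ge q_h\varepsilon^2$. Apply Markov's inequality to both events and average over the $m_h$ children. The average fraction of weak blocks is at most
$$\frac{u_{k'}}{1-3\varepsilon}+\frac{u_{k'}}{m_hq_h\varepsilon^2}\le(1+4\varepsilon)u_{k'}+\varepsilon u_{k'},$$
where we used $\varepsilon\le1/12$. Averaging over $k'$ and using (5) completes the proof. □

### 4.4 The expander forces cuts

**Lemma 10.** *We have $1\le72\,\bar u_d+10^6\sigma_{d+1}\big(\bar s_{d+1}+\bar f_{d+1}/M\big)$.*

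*Proof.* Fix a leaf $k$ and a $k$-block $B$, and apply Claim 8 with $\varepsilon=1/4$. The number $\nu$ of broken vertices is at most $4s_k(B)/\gamma^2$. By Markov's inequality, at most $3Mv(B)$ of the $3M/2$ edges have $v(B,a)>1/2$. Group the vertices of $H$ by their cluster $K_g$. At most $3\nu+3Mv(B)$ edges join different groups.

Suppose that $v(B)+\nu/M<1/72$. Then fewer than $M/24$ edges join different groups. By Lemma 5, some group has more than $M/2$ vertices, and at least $M/4$ of them are unbroken.

Each of these vertices has a joint of density at least $3\gamma$, which meets the group's cluster in density at least $\gamma$. Species in different joints have $y_k=1$, so
$$f_k(B)\ge\frac M4\Big(\frac M4-1\Big)\gamma^2\ge\frac{M^2\gamma^2}{32}.$$

Whether or not the supposition holds, we therefore have
$$1\le72v(B)+\frac{288Ms_k(B)+32f_k(B)}{M^2\gamma^2}\le72v(B)+10^6b^2\big(Ms_k(B)+f_k(B)\big),$$
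using $M\gamma=1/(54b)$. Average over blocks and leaves. Each stage of depth $d$ has exactly one child, so $v(B)$ averages to $\bar u_d$. □

**Proposition 11.** *Every nested sequence $\mathcal C_1,\dots,\mathcal C_N$ satisfies*
$$\sum_{k=1}^Nw_ks_k+\frac1M\sum_{k\text{ a leaf}}w_kf_k\ge10^{-6}.$$

*Proof.* Two uniform species of a $1$-block lie at opposite ends with probability $1/2$, so $\bar u_0\le2\bar s_0$. Also, $\prod_h(1+5\varepsilon_h)\le e^{5\pi^2/72}<2$. Iterating Lemma 9 gives $\bar u_d\le4\sum_{h=0}^d\sigma_h\bar s_h$. Substitute this into Lemma 10. □

### 4.5 The cost of an ultrametric

**Lemma 12.** *We have $\mathrm{OPT}\ge|V|\,\kappa^p/(8\cdot10^6)$.*

*Proof.* Let $U$ be any ultrametric. Define $\mathcal C_k$ by putting $z,z'\in V$ together when $U(z,z')\le\Lambda-T_k/p$. These clusterings are nested.

At stage $k$, charge $c_k$ to every unordered pair counted by $s_k$. At a leaf, also charge $c_k/M$ to every unordered pair counted by $f_k$. We check that each charge is at most the pair's cost $\omega|U-X|^p$. We use $(1-\frac1{2p})^p\ge\frac12$, and $c_k=\frac12\rho_k^{1/6}(\kappa T_k)^p$ for $k\ge2$.

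- *The pair is counted by $s_1$.* It is born at $1$, so it costs at least $W(2-1/p)^pT_1^p\ge\frac12W(2T_1)^p=c_1$.

- *The pair is counted by $s_k$ and born at $k\ge2$.* It is tight, so it costs at least $\frac12W(2+\alpha\beta_k)^pT_k^p$. By $(1-\alpha)(1-\beta_k)\ge0$ and the AM–GM inequality,
$$2+\alpha\beta_k\ge(2+\alpha)\frac{2+\beta_k}3\ge(2+\alpha)\beta_k^{1/3}.$$
Since $W(2+\alpha)^p=\kappa^p$ and $\beta_k^{p/3}=\rho_k^{1/6}$, the cost is at least $c_k$.

- *The pair is counted by $s_k$ and born before $k$.* By (2) and (3), $U-X\ge T_{k-1}-T_k\ge\kappa T_k$. The cost is at least $c_k$.

- *The pair is counted by $f_k$.* It is born after $k$, so $X-U\ge T_k/p-3T_{k+1}\ge T_k/(2p)$. Since $M\ge(2p\kappa)^p$, the cost is at least $c_k/M$.

A pair is charged at most once per stage. By (2), each of its charges is at most half the preceding one. Its total charge is therefore at most twice its cost.

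There are $|V|Q^k$ ordered pairs sharing a $k$-block, so the charges sum to
$$\frac{|V|\kappa^p}4\Big(\sum_kw_ks_k+\frac1M\sum_{k\text{ a leaf}}w_kf_k\Big).$$
Proposition 11 completes the proof. □

Lemmas 7 and 12 give an absolute constant $c_0>0$ such that the layerwise exact solution $x$ satisfies
$$\frac{\mathrm{OPT}}{\mathrm{cost}(x)}\ge c_0\min\Big\{b^d,\ \frac{(1+2W^{1/p})^p}{b^4}\Big\}.\tag{6}$$

*Proof of Theorem 1.* Take $W=1$, $b=2$ and $d=\lceil p\log_23\rceil$. The right side of (6) is at least $c_03^p/16$. Take $p$-th roots. □

*Proof of Theorem 3.* Take $p=1$, $b=2$ and $d=\lceil\log_2(1+2W)\rceil$. The right side of (6) is at least $c_0W/8$.

For the upper bound, replace all weights by $1$. This does not increase $\mathrm{LP}$, and it decreases $\mathrm{OPT}$ by a factor of at most $W$. The unweighted LP has gap at most $12.091$ [CG26, Section 4.5]. □

## 5 The Gap for a Given Number of Species

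Taking longer paths and a shallower tree reduces the number of stages, at the price of the factor $b^4$ in (6).

*Proof of Theorem 2.* On at most $\exp(r^p)$ species, Lemma 4 gives $\mathrm{OPT}/\mathrm{LP}=O(p\,r^p)$. So the gap is at most $r+o(1)$.

For the lower bound, fix $1<s<r$. Take $W=1$ and $d=\lceil\sqrt p\,\rceil$, and let $b$ be the smallest even integer that is at least $s^{p/d}$. Then
$$b=e^{O(\sqrt p)}\qquad\text{and}\qquad s^p\le b^d\le3^ds^p.$$
Since $s<3$, the right side of (6) is at least $c_0s^p$ for all large $p$.

The number of stages satisfies
$$N\le3N_d=3\,b^d\,12^{4d}(d!)^8=s^pe^{o(p)}.$$
The quantities $\log M$, $\log(b\,d!)$, $|\log w_k|$ and $|\log\rho_k|$ are bounded by a polynomial in $p$. Hence the smallest admissible $Q$ satisfying (2) has $\log Q\le p^{O(1)}$.

The instance has $Q^N+2N$ species. The logarithm of this number is at most $s^pe^{o(p)}$, which is below $r^p$ for large $p$. So the lower limit of the gap is at least $s$. Let $s\to r$. □

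## A Proof of Lemma 4

We use the top-down region growing of [AC11], with Seymour's choice of annulus [Sey95] and a truncated exponential radius as in [ABN11]. Logarithms are base $2$. Put $J=\lceil\log\log n\rceil$ and $\Delta=1/(4J)$.

Start with one cluster and process the layers $\ell=L,\dots,1$. While some cluster $C$ has $x_\ell$-diameter above $1/2$, split it as follows.

1. Two balls of radius $1/4$ in $C$ are disjoint. Choose a center $o$ whose ball contains at most half of $C$.
2. Let $B(t)$ be the closed ball of radius $t$ around $o$ in $C$. On $[0,1/4]$, the function $\chi(t)=\log(|C|/|B(t)|)$ is nonincreasing, with values in $[1,\log n]$. Choose an interval $[t_0,t_0+\Delta]\subseteq[0,1/4]$ with $\chi(t_0)\le2\chi(t_0+\Delta)$, and write $\chi=\chi(t_0+\Delta)$.
3. Put $\lambda=\chi\ln8/\Delta$. Draw $R$ from this interval with density proportional to $e^{-\lambda t}$, and split off $B(R)$.

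On this interval, the density of $R$ equals $\lambda\big(\Pr[R\ge t]+1/(8^\chi-1)\big)$. Consider $i,j\in C$, with $i$ no farther from $o$ than $j$. The split separates them with probability at most
$$x_\ell(i,j)\,\lambda\Big(\Pr[i\in B(R)]+\frac1{8^\chi-1}\Big).$$

Let $\delta_i$ be the decrease in the logarithm of the size of the cluster of $i$. If $i\in B(R)$, then $\delta_i\ge\chi$. In every case, $\delta_i\ge|B(t_0)|/|C|\ge4^{-\chi}\ge\chi/(8^\chi-1)$. The separation probability is therefore at most $O(J)\,x_\ell(i,j)\,\mathbb E[\delta_i+\delta_j]$.

For each species, these decreases sum to at most $\log n$. Since $x_{\ell'}\le x_\ell$ for $\ell'\ge\ell$, the pair is separated at layer $\ell$ with probability at most $O(J\log n)\,x_\ell(i,j)$. If the pair is together at layer $\ell$, then $1\le2(1-x_\ell(i,j))$.

Set $U(i,j)=D_\ell$ for the lowest layer $\ell$ at which $i,j$ are together. By telescoping, both $|U-X|^p$ and $\mathbb E|Y-X|^p$ are sums over $\ell<L$ with coefficients $\big||D_{\ell+1}-X|^p-|D_\ell-X|^p\big|$.

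- When $X\le D_\ell$, the coefficient multiplies the indicator of separation in the first sum, and $x_\ell$ in the second.
- When $X>D_\ell$, it multiplies the indicator of being together in the first sum, and $1-x_\ell$ in the second.

Comparing the sums term by term, and summing over pairs with their weights, proves the lemma. □
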